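# First-order methods adaptive to the matrices of strong convexity and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem is to make the gradient of a smooth strongly convex function small when none of its parameters are known. Standard adaptive methods need $O(\sqrt{L/\mu}\,K)$ oracle calls, where $K=\ln(\|\nabla f(x_0)\|/\varepsilon)$. Here both constants are replaced by unknown matrices, $M\preceq\nabla^2f\preceq A$. A method AMM is constructed whose only inputs are $x_0$ and $\varepsilon$. For all such pairs at once, the leading term of its complexity is $O(qK)$, where
$$q=\min_k\Bigl(k+\sqrt{\lambda_{k+1}(M^{-1}A)}\Bigr).$$
This factor is invariant under linear changes of variables and can be arbitrarily smaller than $\sqrt{L/\mu}$. For every pair with $q\ge3$ it is optimal up to an absolute constant, even among methods that know the pair. Learning the matrices adds a term of order $\sqrt K$, and a lower bound shows that such a term cannot be avoided.

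**Keywords:** accelerated gradient method, parameter-free optimization, variable metric, oracle complexity.

## 1. Introduction

Accelerated methods are tuned by the strong convexity constant $\mu$ and the Lipschitz constant $L$ of the gradient. Pletnev [1] proposed estimating both while restarting the method OGM-G [2]. His main result, Theorem 3 of [1], bounds the number of gradient evaluations by
$$8\sqrt2\,\sqrt{\frac L\mu}\left(3\log_2\frac{\|\nabla f(x_0)\|}{\varepsilon}+\log_2\frac L{L_0}\right),$$
where $L_0$ is an initial guess.

The factor $\sqrt{L/\mu}$ depends on the coordinates. A linear substitution makes a well-conditioned function ill-conditioned, and no choice of two scalars undoes this. Matrix bounds on the curvature do not have this defect. For a nonquadratic function, however, they cannot simply be measured, because gradient differences at different points come from different Hessians.

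Theorem 1 below shows that one method can nevertheless compete with the best pair of matrix bounds. Theorem 2 shows that not knowing the pair has a real cost. Both results concern oracle calls only. The method computes centroids of log-concave measures, and this arithmetic is not counted.

## 2. Definitions and assumptions

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum value $f^*$. An oracle call returns $f(x)$ and $\nabla f(x)$. All algorithms stop as soon as a queried point satisfies
$$\|\nabla f(x)\|\le\varepsilon\tag{1}$$
in the original Euclidean norm. Put
$$\kappa=L/\mu,\qquad \ell=1+\ln\kappa,\qquad K=\ln(\|\nabla f(x_0)\|/\varepsilon),$$
and assume $K\ge1$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Write $\|s\|_B^2=\langle Bs,s\rangle$ and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A pair $(M,A)$ of positive definite matrices is *admissible* if
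$$\|x-y\|_M^2\le2D(x,y)\le\|x-y\|_A^2\qquad\text{for all }x,y.$$
For example, $(\mu I,LI)$ is admissible. Second derivatives are not assumed to exist.

Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be the eigenvalues of $M^{-1}A$, and let $\lambda_{d+1}=0$. With $m_i$ denoting the eigenvalues of $M$, define
$$q(M,A)=\min_{0\le k\le d}\bigl(k+\sqrt{\lambda_{k+1}}\bigr),\qquad \Phi(M)=\sum_i\Bigl(\ln\frac{m_i}\mu\Bigr)_+\le d\ln\kappa .$$

Cocoercivity [3, Theorem 2.1.5], applied in the norm $\|\cdot\|_A$, says that for $x\ne y$ the vector
$$v(x,y)=\frac{\nabla f(x)-\nabla f(y)}{\langle\nabla f(x)-\nabla f(y),x-y\rangle^{1/2}}\quad\text{satisfies}\quad vv^\top\preceq A.\tag{2}$$

The letter $b$ always denotes a queried point with the least value of $f$ so far. The *progress* $\Delta\ge0$ of a part of the computation is the decrease, during that part, of
$$\ln\max\{f(b)-f^*,\ \varepsilon^2/(2L)\}.$$
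Until the method stops, the maximum equals its first entry. Since $f(x_0)-f^*\le\|\nabla f(x_0)\|^2/(2\mu)$, disjoint parts satisfy
$$\sum\Delta\le2K+\ell.\tag{3}$$

Two classical facts are used.

* **Prékopa–Leindler inequality** [4]. If nonnegative integrable functions satisfy $h(\frac{u+u'}2)\ge\sqrt{h_0(u)h_1(u')}$ for all $u,u'$, then $(\int h)^2\ge\int h_0\int h_1$.
* **Grünbaum's inequality** [5, Lemma 5.12]. Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.

## 3. Literature review

Lan, Ouyang and Zhang [6] reach (1) in $O(\sqrt\kappa\,K)$ calls with the parameter-free method SCAR. The papers [7, 8] extend parameter-free optimality to other growth and smoothness conditions, still described by scalars.

Obozov and Gasnikov [9] show that for known $\mu,L$ with $\kappa\ge2$ the optimal coefficient of $K$ has order $\min\{d,\sqrt\kappa\}$. Their method combines cutting planes with the query point of an accelerated method, as does Section 4 below.

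Liu, Zhao, Xu, Yue and Fang [10] obtain the factor $q(\mu I,A)$, up to logarithms, for quadratics. Their nonquadratic results require a Lipschitz Hessian. Gladin, Alkousa and Gasnikov [11] nest cutting planes and acceleration when a low-dimensional block of variables is given in advance.

The closest works on learning a metric are [12, 13]. Let $\kappa_*$ be the condition number under the best preconditioner in a given family. Multidimensional backtracking [12] has coefficient $O(\sqrt d\,\kappa_*)$ for diagonal preconditioners. Online scaling [13] has asymptotic coefficient $O(\kappa_*)$. The coefficient obtained here is at most $O(\sqrt{\kappa_*})$, with all positive definite preconditioners allowed.

Several ingredients of the proofs are borrowed. Quadratic lower models are used as in geometric descent and quadratic averaging [14, 15]. Deriving concentration from the Prékopa–Leindler inequality is Maurey's idea [16]. The counting of metric updates is modelled on the trace–determinant analysis of quasi-Newton methods [17]. Each round of the lower bound uses Nemirovsky's resisting oracle for quadratics [18].

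## 4. The base algorithm

### CAM

The base method receives an integer $n\ge1$, a matrix $B$ with
$$\tfrac\mu4I\preceq B\preceq LI,\tag{4}$$
and a list $V$ of fewer than $n$ linearly independent vectors. These vectors, if any, come from earlier runs with the same $B$ and $n$.

Throughout this section, points are multiplied by $B^{1/2}$, while gradients and members of $V$ are multiplied by $B^{-1/2}$. In these coordinates $f$ is $\kappa^{-1}$-strongly convex and its gradient is $4\kappa$-Lipschitz. Outputs are converted back to the original coordinates.

For a finite set $Y$ of queried points, put
$$l_y(x)=f(y)+\langle\nabla f(y),x-y\rangle,\qquad\gamma(x)=\min_{y\in Y}\Bigl\{f(b)-l_y(x)-\tfrac18\|x-y\|^2\Bigr\}.$$
The function $\gamma$ is $\frac14$-strongly concave.

Let $E=\operatorname{span}V$ and $m=\dim E$. For $u\in E$, let $x(u)$ maximize $\gamma$ on $u+E^\perp$, and put $\varphi(u)=\gamma(x(u))$. This function is concave. Set $p=64n$, and let $\pi$ be the log-concave probability measure on $E$ with density proportional to $\varphi_+^p$. If $m=0$, integration over $E$ means evaluation at $0$.

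**Algorithm 1. Centroid Accelerated Method, CAM$(B,n,V)$**

1. Set $Y:=\{b\}$.
2. If $2D(b,y)<\|b-y\|^2$ for some $y\in Y$, return the direction $s=b-y$.
3. If $|V|=n$, return $V$.
4. Compute $z=\int x(u)\,d\pi(u)$ and query $y=b+(z-b)/p$.
5. Let $g$ be the projection of $\nabla f(y)$ onto $E^\perp$. Query $y'=y-g/(4n^2)$.
6. If $f(y')\le f(y)-\|g\|^2/(8n^2)$, call the iteration *accepted*. Otherwise append $v(y',y)$ to $V$.
7. Add $y,y'$ to $Y$, update $b$, and go to step 2.

In the original coordinates, a direction returned in step 2 satisfies
$$\|s\|_M<\|s\|_B\quad\text{for every admissible pair }(M,A).\tag{5}$$
Any direction with this property is called *flat*.

### Estimates

**Rejected iterations.** In such an iteration $w=y'-y\in E^\perp$ satisfies
$$\langle\nabla f(y')-\nabla f(y),w\rangle\ge D(y',y)>2n^2\|w\|^2.$$
Hence the appended vector obeys
$$4\kappa\ge\|v\|^2\ge\operatorname{dist}(v,E)^2\ge\frac{\langle v,w\rangle^2}{\|w\|^2}>2n^2.\tag{6}$$
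In particular, $V$ stays independent and $m^2\le2\kappa$.

**The potential.** Let $G_0=\nabla f(b)$ at the start of the run. Initially $\gamma\le2\|G_0\|^2$, and $\gamma$ is positive only in a ball of radius $4\|G_0\|$. Afterwards $\gamma$ can only decrease pointwise. Therefore
$$Z=(8\|G_0\|)^{-m}\int_E\left(\frac{\varphi_+(u)}{2\|G_0\|^2}\right)^pdu\le1.$$
When $E$ gains a unit direction $e\perp E$, the new value $\varphi(u+te)$ is at most the old value $\varphi(u)$. It is positive only for $t$ in an interval of length at most $8\|G_0\|$. Thus a rejected iteration does not increase $Z$.

**A lower bound on the potential.** Suppose step 4 is reached, and let $G=\nabla f(b)\ne0$. For every $y\in Y$, step 2 gives $l_y(b)\le f(b)-\frac12\|b-y\|^2$. Convexity and smoothness give
$$l_y(2x-b)\le f(2x-b)\le f(b)+2\langle G,x-b\rangle+8\kappa\|x-b\|^2.$$
Average these two inequalities and use $\frac18\|x-y\|^2\le\frac14\|b-y\|^2+\frac14\|x-b\|^2$. The result is
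$$\gamma(x)\ge-\langle G,x-b\rangle-8\kappa\|x-b\|^2.$$
So $\gamma\ge\|G\|^2/(64\kappa)$ on the ball of radius $r=\|G\|/(32\kappa)$ about $b-G/(16\kappa)$. In particular, $\pi$ is well defined.

The projection of this ball onto $E$ contains a cube of side $2r/\sqrt m$. With $t=\|G\|/\|G_0\|$,
$$Z\ge\left(\frac t{128\kappa\sqrt m}\right)^m\left(\frac{t^2}{128\kappa}\right)^p,$$
where the first factor is $1$ if $m=0$. Let $\Delta$ be the progress of the run. The inequalities $2(f-f^*)/\kappa\le\|\nabla f\|^2\le8\kappa(f-f^*)$ give $t^{-2}\le4\kappa^2e^\Delta$. Consequently,
$$\ln(1/Z)\le65n\bigl(\ln(512\kappa^3)+\Delta\bigr)\le455\,n(\ell+\Delta).\tag{7}$$

**Concentration.** Let $\Gamma=\max\varphi$ and $\Omega_+=\{\varphi>0\}$. Shrinking $\Omega_+$ by one half towards the maximizer gives a set on which $\varphi\ge\Gamma/2$. Hence
$$\pi\{\varphi<\Gamma/4\}\le\frac{(\Gamma/4)^p\operatorname{vol}\Omega_+}{(\Gamma/2)^p\,2^{-m}\operatorname{vol}\Omega_+}\le\frac1{16}.\tag{8}$$

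Fix a unit vector $e$ and put $\xi(u)=\langle e,x(u)-z\rangle$. This function is bounded on $\Omega_+$ and has mean zero. For $u,u'\in\Omega_+$, let $\delta=\|x(u)-x(u')\|$. Strong concavity gives
$$\sqrt{\varphi(u)\varphi(u')}\le\varphi\bigl(\tfrac{u+u'}2\bigr)-\frac{\delta^2}{32}\le\varphi\bigl(\tfrac{u+u'}2\bigr)e^{-\delta^2/(32\Gamma)}.$$
For $\tau>0$ we also have
$$\frac\tau2\bigl(\xi(u)-\xi(u')\bigr)-\frac{p\delta^2}{32\Gamma}\le\frac{\tau\delta}2-\frac{p\delta^2}{32\Gamma}\le\frac{2\tau^2\Gamma}p.$$
The Prékopa–Leindler inequality for $\varphi_+^pe^{\pm\tau\xi}$ now yields $\mathbb E_\pi e^{\tau\xi}\,\mathbb E_\pi e^{-\tau\xi}\le e^{4\tau^2\Gamma/p}$. Comparing second-order terms at $\tau=0$ gives $\mathbb E_\pi\xi^2\le4\Gamma/p$. Therefore
$$\pi\{\xi^2>64\Gamma/p\}\le\frac1{16}.\tag{9}$$

**Accepted iterations.** Put $\alpha=1/p$, and mark the updated quantities by a tilde. Since $y=(1-\alpha)b+\alpha z$, convexity gives $(1-\alpha)f(b)+\alpha l_y(z)\ge f(y)$. A minimum is at most any convex combination of its entries, so
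$$\begin{aligned}\tilde\gamma(x)&\le(1-\alpha)\bigl(\gamma(x)+f(\tilde b)-f(b)\bigr)+\alpha\bigl(f(\tilde b)-l_y(x)\bigr)\\&\le(1-\alpha)\gamma(x)-\alpha\langle\nabla f(y),x-z\rangle-\frac{\|g\|^2}{8n^2}.\end{aligned}$$
Write $x=x(u)+w$ with $w\in E^\perp$. Then $\gamma(x)\le\varphi(u)-\|w\|^2/8$, and
$$-\tfrac{1-\alpha}8\|w\|^2-\alpha\langle g,w\rangle\le\frac{2\alpha^2\|g\|^2}{1-\alpha}\le\frac{\|g\|^2}{16n^2}.$$
Choose $e$ with $g=\|g\|e$, and note that $-\alpha\|g\|\xi-\|g\|^2/(16n^2)\le\xi^2/1024$. The mean $\bar u$ of $\pi$ is the projection of $z$ onto $E$. Thus
$$\tilde\varphi(u)\le(1-\alpha)\varphi(u)-\alpha\langle\nabla f(y),u-\bar u\rangle+\frac{\xi(u)^2}{1024}.$$

By Grünbaum's inequality, (8) and (9), the three conditions
$$\langle\nabla f(y),u-\bar u\rangle\ge0,\qquad\varphi(u)\ge\Gamma/4,\qquad\xi(u)^2\le64\Gamma/p$$
hold together with probability at least $1/e-1/8>1/5$. Under them $\tilde\varphi\le(1-\frac3{4p})\varphi$, so $\tilde\varphi_+^p\le\frac12\varphi^p$. Elsewhere $\tilde\varphi\le\varphi$. Hence $\tilde Z\le0.9Z$.

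By (7), at most $4550\,n(\ell+\Delta)$ accepted iterations precede any visit to step 4. At most $n$ iterations are rejected, and each iteration makes two calls. This proves the following.

**Lemma 1.** *Under (4), a run of CAM with progress $\Delta$ makes at most $10^4n(\ell+\Delta)$ oracle calls.*

### Drawbacks of the method

CAM converges at the rate set by $n$ only until it is interrupted. A full list does not yet show that $B$ is wrong, since the listed vectors may be nearly dependent. Section 5 removes this ambiguity, and Section 6 uses the remaining interruptions to correct $B$.

## 5. Adaptivity to the smoothness matrix

### ASM

From now on the original coordinates are used, and $V$ also denotes the matrix whose columns are the listed vectors. Only $B\succeq\frac\mu4I$ is assumed.

**Algorithm 2. Adaptive Subspace Method, ASM$(B,n)$**

1. Let $x=b$, and let $s$ be a unit eigenvector for the largest eigenvalue of $B$. Query $x+s$. If $2D(x+s,x)<\|s\|_B^2$, return the flat direction $s$.
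2. Set $V:=\varnothing$.
3. Run CAM$(B,n,V)$. If it returns a flat direction, return that direction.
4. While some member of $V$ lies within distance $n$ of the span of the others, in the norm $\|\cdot\|_{B^{-1}}$, delete one such member.
5. If $|V|>n/2$, return $V$. Otherwise go to step 3.

### Estimates

If step 1 does not return, then $B\preceq LI$, so (4) holds.

Consider $\Pi=\det(V^\top B^{-1}V)/n^{2|V|}$, which equals $1$ for the empty list. By (6), each insertion at least doubles $\Pi$. A deletion does not decrease it. Hadamard's inequality gives $\Pi\le(4\kappa)^n$, so there are at most $n\log_2(4\kappa)$ insertions.

Every run of CAM except possibly the last makes at least $n/2$ insertions. Hence there are at most $1+2\log_2(4\kappa)\le5\ell$ runs.

Each diagonal entry of $(V^\top B^{-1}V)^{-1}$ is the inverse square of a distance tested in step 4. Together with Lemma 1, this gives the next statement, with $C_0=10^5$.

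**Lemma 2.** *A run of ASM with progress $\Delta$ makes at most $C_0n(\ell^2+\Delta)$ oracle calls. Unless it reaches (1), it returns either a flat direction or a list of $m$ vectors of the form (2) with*
$$n/2<m\le n,\qquad\operatorname{tr}\bigl((V^\top B^{-1}V)^{-1}\bigr)<m/n^2.\tag{10}$$

## 6. Adaptivity to the strong convexity matrix

### AMM

The metric is kept in the form $B=\hat\mu I+X$ with $X\succeq0$. A list raises it in many directions at once. A flat direction lowers either $\hat\mu$ or $X$, whichever contributes more along that direction.

**Algorithm 3. Adaptive Matrix Method, AMM$(x_0,\varepsilon)$**

1. Query $x_0$ and $x_1=x_0-\nabla f(x_0)$. Set $\hat\mu:=2D(x_1,x_0)/\|x_1-x_0\|^2$, $X:=0$, $n:=1$, $c:=0$.
2. Run ASM$(B,n)$ with $B=\hat\mu I+X$.
3. If it returns $s$ with $\hat\mu\|s\|^2\ge\|s\|_X^2$, set $\hat\mu:=\hat\mu/2$ and $X:=0$, and go to step 2.
4. Otherwise call the run *charged*, and add its number of oracle calls to $c$. Update
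$$X:=\begin{cases}X-\dfrac{Xss^\top X}{2\|s\|_X^2}&\text{if a direction }s\text{ was returned},\\[2mm]X+V(V^\top B^{-1}V+n^2I)^{-1}V^\top&\text{if a list }V\text{ was returned}.\end{cases}$$
5. If $c>4C_0nK$, set $n:=2n$, $X:=0$, $c:=0$. Go to step 2.

### Estimates

Initially $\mu\le\hat\mu\le L$. When step 3 applies, (5) with $M=\mu I$ gives $\mu<2\hat\mu$. Thus $\hat\mu>\mu/4$ always holds, and $\hat\mu$ is halved at most $\log_2(4\kappa)\le2\ell$ times. Both updates preserve $X\succeq0$, so Lemma 2 applies to every run.

Fix an admissible pair $(M,A)$ and $k\in\{0,\dots,d\}$. Write $\lambda=\lambda_{k+1}$ and $\Phi=\Phi(M)$. A *stage* is a maximal period with constant $\hat\mu$ and $n$. It starts with $X=0$.

Within a stage, let $S$ have the eigenvectors of $M$ and the eigenvalues $\max\{m_i/4,\hat\mu\}$. Then
$$S\succeq M/4,\qquad\hat\mu I\preceq S\preceq M/4+\hat\mu I,\qquad\ln\det(S/\hat\mu)\le\Phi.$$
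Introduce two potentials,
$$\mathcal G=\ln\det(B/\hat\mu),\qquad\mathcal H=\ln\det(S+X)-\ln\det S.$$
The first measures the growth of the metric, and the second measures its excess over $S$. Both start at zero. Since $X\succeq0$ and $B\preceq S+X$,
$$\mathcal H\ge0,\qquad\mathcal G\le\Phi+\mathcal H.\tag{11}$$

**Lowering the metric.** The update subtracts $ww^\top/2$, where $w=Xs/\|s\|_X$. Since $ww^\top\preceq X\preceq B$, it decreases $\mathcal G$ by at most $\ln2$.

Here $\hat\mu\|s\|^2<\|s\|_X^2$. So (5) gives $\|s\|_M^2<2\|s\|_X^2$, and hence $\|s\|_S^2<\frac32\|s\|_X^2$. By Cauchy–Schwarz,
$$w^\top(S+X)^{-1}w\ge\frac{\langle w,s\rangle^2}{\|s\|_{S+X}^2}\ge\frac25.$$
Therefore $\det(S+X)$ is multiplied by at most $4/5$, and $\mathcal H$ decreases by at least $1/5$.

**Raising the metric.** Let $P$ be the added matrix, and let $\sigma_1,\dots,\sigma_m$ be the eigenvalues of $V^\top B^{-1}V$. The nonzero eigenvalues of $B^{-1}P$ are $1/(1+t_j)$, where $t_j=n^2/\sigma_j$. By (10), the $t_j$ have average less than $1$. The function $\ln(1+\frac1{1+t})$ is convex and decreasing. Hence $\mathcal G$ increases by at least $m\ln\frac32\ge n/5$.

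The increase of $\mathcal H$ is at most the sum of the eigenvalues $e_1\ge e_2\ge\dots$ of $(S+X)^{-1}P$. Each is at most $1$, because $P\preceq B\preceq S+X$.

Moreover, $P\preceq VV^\top/n^2$ and $S+X\succeq M/4$. By the min–max principle, $e_j$ is at most $4/n^2$ times the $j$-th eigenvalue of $W=M^{-1/2}VV^\top M^{-1/2}$. Let $Q$ be the orthogonal projector onto the eigenvectors of $M^{-1/2}AM^{-1/2}$ with indices greater than $k$. By (2), every column $v$ of $V$ satisfies $\|QM^{-1/2}v\|^2\le\lambda$. The $d-k$ smallest eigenvalues of $W$ therefore sum to at most $\operatorname{tr}(QW)\le n\lambda$. Thus $\mathcal H$ increases by at most
$$h=k+4\lambda/n.$$

**The number of updates.** Suppose a stage has so far had $R_+$ raising and $R_-$ lowering updates. Then (11) gives
$$R_-\le5hR_+,\qquad\tfrac n5R_+\le\Phi+hR_++R_-\ln2\le\Phi+5hR_+.$$
If $h\le n/50$, it follows that $R_+\le10\Phi/n$ and
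$$R_++R_-\le\frac{50(k+1)\Phi}n+\frac{200\lambda\Phi}{n^2}.\tag{12}$$
So a larger $n$ slows each run but reduces the number of interruptions.

**The final value of $n$.** Put $\bar K=K+\ell^3$, $\Psi=\ell^3\Phi$, and
$$n_*=400\left(k+\sqrt\lambda+\sqrt{\lambda\Psi/\bar K}+(k+1)\Psi/\bar K\right).$$
Suppose $n\ge n_*$. Then $h\le n/50$, and (12) is at most $\bar K/(6\ell^3)$.

If $K\le\ell^3$, this is less than $1$, so no run with this $n$ is charged.

If $K>\ell^3$, it is at most $K/(3\ell^3)$. There are at most $3\ell$ stages with this $n$, and hence at most $K/\ell^2$ charged runs. Lemma 2 and (3) give
$$c\le C_0n(K+2K+\ell)\le4C_0nK.$$

In both cases $n$ is never doubled again. Therefore $n<2n_*$ throughout.

**The total cost.** For each $n$, the charged runs other than the last cost at most $4C_0nK$. Summing over the powers of two gives $O(n_*K)$.

The remaining runs are the last charged run for each $n$, at most $2\ell$ runs that halve $\hat\mu$, and the final run. Their values of $n$ sum to $O(n_*\ell)$. By Lemma 2 and (3), they cost $O(n_*(K+\ell^3))$. The total is $O(n_*\bar K)$, which proves the main result.

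**Theorem 1.** *Let $f$ be strongly convex with Lipschitz gradient. Given only $x_0$ and $\varepsilon$, AMM finds a point satisfying (1). For every admissible pair $(M,A)$ and every $k\in\{0,\dots,d\}$, its number of oracle calls satisfies*
$$\boxed{\,N\le C\left[\bigl(k+\sqrt{\lambda_{k+1}}\bigr)\bar K+\sqrt{\lambda_{k+1}\Psi\bar K}+(k+1)\Psi\right]}\tag{13}$$
*where $C$ is an absolute constant, $\bar K=K+\ell^3$, and $\Psi=\ell^3\Phi(M)\le d\ell^4$. In particular,*
$$\limsup_{\varepsilon\to0}\frac N{\ln(1/\varepsilon)}\le C\inf_{(M,A)\text{ admissible}}q(M,A).$$

For the pair $(\mu I,LI)$ one has $\Psi=0$, and (13) becomes $O(\min\{d,\sqrt\kappa\}(K+\ell^3))$. Alternating the oracle calls of AMM with those of SCAR [6] gives the minimum of (13) and $O(\sqrt\kappa K)$, at the cost of a factor of two. The combined method is therefore never worse in order than [1] or [6], at any accuracy.

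### Illustrations

**An unknown change of variables.** Let $f(x)=g(Tx)$, where $I\preceq\nabla^2g\preceq\lambda I$ and $T$ is invertible. The pair $(T^\top T,\lambda T^\top T)$ is admissible. Taking $k=0$ gives
$$N=O\left(\sqrt\lambda\,\bar K+\ell^2\sqrt{\lambda d\bar K}+d\ell^4\right).\tag{14}$$
The matrix $T$ enters only through logarithms.

For instance, let half the eigenvalues of $T^\top T$ equal $1$ and the rest equal $\lambda d^2$. Then $q(\mu I,A)\ge d/2$ for every admissible pair $(\mu I,A)$. A scalar strong convexity constant thus leaves a coefficient of order $d$, whereas (14) has coefficient $\sqrt\lambda$.

**A low-rank nonlinearity.** Let $f(x)=\frac12\|x\|_M^2+g(Tx)$, where $g$ is convex with $L_g$-Lipschitz gradient and $T$ has rank $r$. With $A=M+L_gT^\top T$, one has $\lambda_{r+1}\le1$. The coefficient of $K$ is $O(r+1)$, however large $L_g$ and the condition number of $M$ are.

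## 7. Lower estimates

### The leading term

The following consequence of [9, Theorem 2.4] is used. Let $j\ge2$. Consider $1$-strongly convex functions on $\mathbb R^j$ with $j^2$-Lipschitz gradient and a minimizer within distance $1$ of the start. The worst-case number $N$ of calls needed to reach $f-f^*\le\delta$ satisfies $1+N=\Omega(j\ln(1+\delta^{-1/2}))$.

Fix a pair $(M,A)$ with $q=q(M,A)\ge3$, and let $j$ be the largest index with $\lambda_j\ge j^2$. Then $q<2j+1$, so $j\ge2$ and $j\ge q/3$.

Choose coordinates in which $M=I$ and $A=\operatorname{diag}(\lambda_i)$. Use the functions above on the first $j$ coordinates, and add $\frac12\sum_{i>j}x_i^2$. The pair is admissible for all the resulting functions. Reducing the gradient norm by a factor $e^K$ gives $f-f^*\le C_{M,A}e^{-2K}$, with a constant depending only on the pair. For all sufficiently large $K$, even a method that knows $(M,A)$ therefore needs $\Omega(qK)$ calls.

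### The cost of not knowing the matrices

One might expect to learn the metric in about $d$ calls, which would remove the middle term of (14). The following construction shows that this is impossible.

Fix integers $2\le n\le T$ and a number $1\le\rho\le n$. Put $d=\lceil4\rho T\rceil$ and $\lambda=n^2/\rho\ge\rho$. Let $J$ be the $n\times n$ tridiagonal matrix with diagonal entries $2\lambda$ and adjacent entries $-\lambda$. Then
$$\|J\|\le4\lambda,\qquad(J^{-1})_{ij}=\frac{i(n+1-j)}{\lambda(n+1)}\quad(i\le j),\qquad\operatorname{tr}J^{-1}\le\rho.$$
For a $d\times n$ matrix $U$ with orthonormal columns $u_i$, put $H(U)=I+U(J-I)U^\top$. Its spectrum lies in $[1/\rho,4\lambda]$.

**Gluing quadratics.** Fix a smooth radial function $\chi$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Its first two derivatives can be bounded independently of $d$.

Suppose $f$ equals a quadratic $Q$, with Hessian $H$ and minimizer $c$, on the *current ellipsoid* $\|x-c\|_H\le r$. Replace $f$ by
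$$f+\chi\bigl(H^{1/2}(x-c)/r\bigr)(Q'-Q),$$
where $Q'-Q$ has one of two forms:

* (i) $\frac12\langle(H'-H)(x-c),x-c\rangle$, with $-\eta H\preceq H'-H\preceq\eta H$;
* (ii) $-\langle a,x-c\rangle$, with $\|a\|_{H^{-1}}=\eta r$.

In the variable $H^{1/2}(x-c)/r$, the added term divided by $r^2$ has Hessian of norm $O(\eta)$. For a small absolute $\eta$, the new Hessian thus lies between $H/2$ and $2H$ on the ellipsoid. Outside the ellipsoid nothing changes. The new function equals $Q'$ on the ellipsoid of radius $r/4$ defined by the Hessian and minimizer of $Q'$, and this becomes the current ellipsoid.

One can pass between $I$ and $H(U)$ in $O(\ln n)$ steps of type (i), through matrices $(1-t)I+tH(U)$. To do so, let $t/(1-t)$ run through a geometric progression with ratio close to $1$, from a small multiple of $n^{-2}$ to a large multiple of $n^2$. This schedule does not depend on $U$.

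**The rounds.** Fix a deterministic method. Start with $f=\frac12\|x\|^2$, the current ball $\|x\|\le\frac12$, and a unit vector $x_0$. There are $T$ rounds. Each begins with Hessian $I$ and some center $c$, and consists of four operations.

1. Pass from $I$ to $H=H(U)$.
2. Make a step of type (ii) with $a$ a positive multiple of $u_1$. Let $r$ be the radius used in this step.
3. Reduce the current radius to $\eta r/(2n)$.
4. Pass from $H$ back to $I$.

The matrix $U$ is chosen while the next $n-1$ queries $c+y_1,\dots,c+y_{n-1}$ are answered. Draw $u_1$ uniformly from the unit sphere. After the $j$-th query, draw $u_{j+1}$ uniformly from the unit vectors orthogonal to $u_1,\dots,u_j,y_1,\dots,y_j$.

Since $J$ is tridiagonal, $Hy_j$ depends only on $y_j$ and $u_1,\dots,u_{j+1}$. The values and gradients at $c+y_j$ of the terms added in operations 1 and 2 depend only on $y_j$, $Hy_j$ and $u_1$. So they are known when the query is answered.

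All queries of the round lie in the hyperplane $\langle u_n,x-c\rangle=0$. The new minimizer lies at $H$-distance
$$\frac{\eta r\,(J^{-1})_{1n}}{\sqrt{(J^{-1})_{11}(J^{-1})_{nn}}}=\frac{\eta r}n$$
from this hyperplane. After operation 3 the current ellipsoid therefore contains no query made so far, and later changes preserve all answers.

The radii do not depend on the method or on the random choices. The final radius is $n^{-O(T)}$. The final function is $1/(2\rho)$-strongly convex and $8\lambda$-smooth, and its minimizer is the final center. Hence all $(n-1)T$ queries have gradient norm at least $n^{-O(T)}$, while $\|\nabla f(x_0)\|=1$.

**One admissible pair for all rounds.** Let $U_i$ be the matrix of round $i$. Put
$$C_i=U_iJ^{-1}U_i^\top,\qquad\Sigma=I+\sum_iC_i.$$
We show that, with positive probability,
$$\|\Sigma\|=O(\rho),\qquad\Bigl\|U_i^\top\Bigl(\sum_{j\ne i}C_j\Bigr)U_i\Bigr\|=O(1)\quad\text{for all }i.\tag{15}$$

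Given the past, each column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-2n\ge d/2$. Its conditional distribution thus satisfies
$$\mathbb E\,e^{\langle a,u\rangle}\le e^{\|a\|^2/d}\quad\text{for all }a.\tag{16}$$
By successive conditioning, (16) also holds for $U_iw$ and for the stacked vector $(U_j^\top z)_{j\ge i}$. Here $w,z$ are unit vectors fixed before round $i$, and the expectation is conditional on the earlier rounds.

By [19, Theorem 2.1], any random vector $\zeta$ satisfying (16) and any fixed $W\succeq0$ obey
$$\Pr\left\{\zeta^\top W\zeta>\tfrac6d\bigl(\operatorname{tr}W+t\|W\|\bigr)\right\}\le e^{-t}.$$
The unit sphere of $\mathbb R^m$ has a $\frac14$-net of at most $9^m$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. Apply these facts three times.

* Take $\zeta=(U_j^\top z)_j$, $W=\operatorname{diag}(J^{-1},\dots,J^{-1})$ and $t=3d$, with $z$ in a net in $\mathbb R^d$. Since $\operatorname{tr}W\le\rho T$ and $\|W\|\le\rho$, this gives $\|\Sigma\|=O(\rho)$.
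* Condition on the rounds before $i$. Take $\zeta=U_iw$, $W=\sum_{j<i}C_j$ and $t=5T$, with $w$ in a net in $\mathbb R^n$. Since $\operatorname{tr}W\le\rho T$ and $\|W\|\le\|\Sigma\|$, the terms $j<i$ in (15) contribute $O(\rho T/d)=O(1)$.
* Condition on the rounds through $i$. Take $\zeta=(U_j^\top U_iw)_{j>i}$, the block-diagonal $W$ and $t=5T$. The terms $j>i$ also contribute $O(1)$.

The total failure probability is at most $9^de^{-3d}+2T\,9^ne^{-5T}<1$. Fix an outcome satisfying (15).

Since $H(U_i)^{-1}\preceq I+C_i\preceq\Sigma$, both $I$ and $H(U_i)$ dominate $\Sigma^{-1}$. Conversely, (15) gives $I\preceq O(\lambda)\Sigma^{-1}$ and
$$\|J^{1/2}U_i^\top\Sigma U_iJ^{1/2}\|\le4\lambda+1+O(\lambda).$$
Hence $H(U_i)\preceq I+U_iJU_i^\top\preceq O(\lambda)\Sigma^{-1}$.

Every Hessian of $f$ lies within a factor of two of a convex combination of $I$ and some $H(U_i)$. So $M=\frac12\Sigma^{-1}$ and $A=O(\lambda)M$ form an admissible pair. This proves the following.

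**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $2\le n\le T$ be integers, $1\le\rho\le n$, $d=\lceil4\rho T\rceil$ and $K=CT\ln n$. For every deterministic first-order method there is an instance on $\mathbb R^d$ with $\kappa\le16n^2$ and an admissible pair $A=\lambda_1M$, where $\lambda_1=Cn^2/\rho$, on which reaching (1) takes at least*
$$(n-1)T=\Omega\left(\sqrt{\lambda_1dK/\ln n}\right)$$
*oracle calls.*

On this whole family, (14) is tight up to powers of $\ln n$. For example, take $T=n$ and $\rho=\sqrt n$. Then $\Omega(n^2)$ calls are needed, although $\sqrt{\lambda_1}K+d=O(n^{7/4}\ln n)$. So the middle term of (14) cannot be dropped.

## 8. Conclusion

AMM replaces the factor $\sqrt{L/\mu}$ of [1, 6] by the smallest value of $q(M,A)$ over all matrix bounds on the curvature, and it needs no information about these bounds. The leading term is optimal for every pair with $q\ge3$. For proportional pairs, the full estimate is optimal among deterministic methods, up to logarithms, in the range of Theorem 2.

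The powers of $\ell$ and the term $k\Psi$ in (13) are not claimed to be sharp. The absolute constants are large, the centroids are assumed to be computed exactly, and no numerical experiments were made. A practical method with the same guarantee remains to be found.

## References

1. N. V. Pletnev. Fast adaptive by constants of strong-convexity and Lipschitz for gradient first order methods. arXiv:2009.03971.
2. D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. arXiv:1803.06600.
3. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
4. R. J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.* 39 (2002).
5. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
6. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
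7. L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.
8. I. Kuruzov, A. Vyguzov, I. Dorofeev, A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731.
9. M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
10. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
11. E. Gladin, M. Alkousa, A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584.
12. F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.
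13. W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803.
14. S. Bubeck, Y. T. Lee, M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187.
15. D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28 (2018).
16. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1 (1991).
17. R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26 (1989).
18. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992).
19. D. Hsu, S. M. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17 (2012).
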